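# Self-adaptive step sizes can destroy strong convergence for quadratic split generalized equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Godwin, Mewomo, and Alakoya solve the split generalized equilibrium problem with multiple output sets by a simultaneous viscosity method in which each equilibrium problem has its own self-adaptive step size. We ask whether the viscosity term is needed when the data are linear. With suitable fixed step sizes it is not. We construct two convex quadratic forms on $\ell^2$, linked by the right shift, for which it is needed. Fix bounds on the parameters, including a positive lower bound on the constants in the denominators of the step sizes. Then there is a starting point from which the method without viscosity converges weakly but not strongly, for every choice of parameters within those bounds. With the contraction $\rho I$ and viscosity weights $\alpha_k$, the error has the exact order $\prod_{k<n}(1-(1-\rho)\alpha_k)$. Under the same bounds, and without fixed point constraints, we show that viscosity can be dropped in three cases: symmetric problems with separate error bounds, two quadratic problems with a unitary link and equal parameters, and linear problems with fixed weights and one common step size.

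**Keywords:** split generalized equilibrium problem, self-adaptive step size, viscosity approximation method, weak and strong convergence, products of projections

**MSC 2020:** 47H09, 47J25, 46N10

## 1 Introduction

Let $H=H_0,H_1,\dots,H_N$ be real Hilbert spaces and let $A_i:H\to H_i$ be bounded linear operators, with $A_0=I$. Given nonempty closed convex sets $C_i\subset H_i$ and bifunctions $F_i,\phi_i:C_i\times C_i\to\mathbb R$, put

$$Q_i=\mathrm{GEP}(F_i,\phi_i)=\{w\in C_i: F_i(w,y)+\phi_i(w,y)\ge0\ \ \forall y\in C_i\}.$$

The split generalized equilibrium problem with multiple output sets (SGEPMOS), introduced by Godwin et al. [1], asks for a point $x$ with $A_ix\in Q_i$ for all $i$. It contains the split feasibility problem of Censor and Elfving [2] and the split generalized equilibrium problem of Kazmi and Rizvi [3]. In [1] it is combined with a countable family of multivalued demicontractive mappings $S_j$, so that the solution set is

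$$\Gamma=\bigcap_{j\ge1}\mathrm{Fix}(S_j)\cap\bigcap_{i=0}^NA_i^{-1}(Q_i).\tag{1}$$

Let $T_i$ be the resolvent of the $i$th problem and $R_i=I-T_i$. The method of [1] treats all the problems simultaneously and gives the $i$th one the step size

$$\tau_{i,n}=\theta_{i,n}\frac{\|R_iA_ix_n\|^2}{\|A_i^*R_iA_ix_n\|^2+\varepsilon_{i,n}}.\tag{2}$$

Step sizes of this kind were popularized by López et al. [4]. Separate step sizes for separate constraints appear in Tang et al. [5] and Reich and Tuyen [6], whereas Moudafi and Thakur [7] use a common one. Strong convergence is obtained in [1] by adding a viscosity term.

For nonlinear problems, some such term is known to be needed. This follows from the examples of Güler [8], Hundal [9], and Bauschke et al. [10]; see [11] for a recent development. For linear problems, the known results point the other way. With fixed weights and fixed step sizes in $(0,2/\|A_i\|^2)$, the iteration mapping is linear and averaged, so its iterates converge strongly by a theorem of Baillon et al. [12]. Products of linear projections can fail to converge strongly, as shown by Paszkiewicz [13], Kopecká and Müller [14], and Kopecká and Paszkiewicz [15]. However, these examples need at least three projections, applied one at a time in an order designed to cause failure. The method of [1] involves no order and no selection rule. This leads to the following question.

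*Is the viscosity term needed for linear problems, or does the method converge strongly without it, as it does with fixed step sizes?*

We show that the term is needed. All our results assume the parameter bounds (A1)–(A4) below, which include $\inf_{i,n}\varepsilon_{i,n}>0$. Their main features are as follows:

1. Strong convergence can fail for $N=1$, two convex quadratic forms on $\ell^2$, and the right shift $A_1$. One starting point, depending only on the bounds, defeats all parameter sequences, including constant ones. On this problem, with a contraction $\rho I$, the method converges strongly to the solution if and only if $\sum\alpha_n=\infty$, and we find its exact rate (Theorem 4.5).
2. Viscosity is unnecessary if the individual solution sets are symmetric about a common solution and each satisfies its own error bound. Fixed point constraints are allowed under uniform error bounds and a comparability condition on their weights (Theorem 4.7).
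3. Without fixed point constraints, viscosity is also unnecessary for two quadratic problems with a *unitary* $A_1$ and equal parameters (Theorem 4.8), and for linear problems with fixed weights and a *common* step size (Theorem 4.9). Thus two problems is the least number for which linear data can cause failure, and the shift cannot be replaced by a surjective isometry.

Our example borrows two ideas from [9,13–15]. One is to drag a point along successive quarter circles. The other is to recover a chain of projections from different powers of one operator. The new ingredients are a quantitative version that uses only two operators, and a mechanism that makes the step sizes (2) generate the required schedule by themselves. The proof of Theorem 4.7 adapts an argument of Jones [16]; see also Borodin and Kopecká [17] for projections onto symmetric sets.

Section 2 collects preliminary facts. Section 3 states the algorithm and constructs the example, and Section 4 contains the convergence analysis. An application is given in Section 5 and concluding remarks in Section 6.

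## 2 Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence. The letters $c$ and $C$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

**Assumption 2.1.** Each bifunction $\Phi=F_i+\phi_i$ vanishes on the diagonal, is monotone, is convex and lower semicontinuous in its second variable, and satisfies $\limsup_{t\downarrow0}\Phi(tz+(1-t)x,y)\le\Phi(x,y)$ for $x,y,z\in C_i$.

**Lemma 2.2.** [18] *Under Assumption 2.1, for $r_i>0$ and $w\in H_i$ there is a unique $T_iw\in C_i$ such that*

$$(F_i+\phi_i)(T_iw,y)+r_i^{-1}\langle y-T_iw,T_iw-w\rangle\ge0\quad\forall y\in C_i.$$

*The mapping $T_i$ is firmly nonexpansive and $\mathrm{Fix}(T_i)=Q_i$.*

Consequently, $R_i$ is demiclosed at zero and

$$\langle R_iw,w-q\rangle\ge\|R_iw\|^2\qquad(w\in H_i,\ q\in Q_i).\tag{3}$$

We call the $i$th problem *linear* if $T_i$ is linear. We call it *quadratic* if $C_i=H_i$, $\phi_i=0$, and

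$$F_i(x,y)=\tfrac12\langle M_iy,y\rangle-\tfrac12\langle M_ix,x\rangle$$

for a bounded self-adjoint $M_i\ge0$. In that case $T_i=(I+r_iM_i)^{-1}$. Every self-adjoint $R_i\ge0$ with $\|R_i\|<1$ arises in this way, from $M_i=r_i^{-1}R_i(I-R_i)^{-1}$.

The mappings $S_j$ are assumed to be demicontractive with a common constant $\kappa\in[0,1)$. We also assume that $I-S_j$ is demiclosed at zero and that $S_jq=\{q\}$ for $q\in\mathrm{Fix}(S_j)$. Then $\|z-q\|^2\le\|x-q\|^2+\kappa\|x-z\|^2$ for $z\in S_jx$, that is,

$$2\langle x-z,x-q\rangle\ge(1-\kappa)\|x-z\|^2\qquad(z\in S_jx,\ q\in\mathrm{Fix}(S_j)).\tag{4}$$

**Lemma 2.3.** *Let $0<\zeta<1$, $0<\lambda\le1$, $t_0\ge1$, and $t_{l+1}=t_l+h_l$ with $0\le h_l\le1$. Suppose that $0\le e_0\le1/t_0$ and*

$$0\le e_{l+1}\le(1-\lambda h_l)e_l+h_lt_l^{-\zeta}\qquad(l<n).$$

*Then $\lambda e_n\le C_\zeta t_n^{-\zeta}$, where $C_\zeta$ depends only on $\zeta$.*

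**Proof.** Put $\Pi_l=\prod_{l\le r<n}(1-\lambda h_r)\le e^{-\lambda(t_n-t_l)}$. Then

$$\lambda e_n\le\lambda e_0\Pi_0+\sum_{l<n}\lambda h_l\Pi_{l+1}t_l^{-\zeta}.$$

Since $\lambda t_n\le t_0(1+\lambda(t_n-t_0))$, the first term is at most $1/t_n$.

If $t_{l+1}\le t_n/2$, then $\lambda\Pi_{l+1}\le1/t_n$. These indices contribute at most $2t_n^{-1}\int_0^{t_n}t^{-\zeta}\,dt$.

For the other indices, $t_l\ge t_n/4$, and $\sum_l\lambda h_l\Pi_{l+1}\le1$ by telescoping. They contribute at most $4t_n^{-\zeta}$. □

## 3 Main results

### 3.1 The algorithm

Assume that $\Gamma\ne\emptyset$, and let $g:H\to H$ be a contraction. The method of [1] is the following.

**Algorithm 3.1.**

**Step 0:** Choose $x_0\in H$ and set $n=0$.

**Step 1:** With $\tau_{i,n}$ given by (2), compute
$$v_n=x_n-\sum_{i=0}^N\beta_{i,n}\tau_{i,n}A_i^*R_iA_ix_n.$$

**Step 2:** Choose $z_n^j\in S_jv_n$ and compute
$$y_n=\gamma_{n,0}v_n+\sum_{j\ge1}\gamma_{n,j}z_n^j.$$

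**Step 3:** Compute
$$x_{n+1}=\alpha_ng(x_n)+\delta_nx_n+\mu_ny_n.$$
Increase $n$ by one and return to Step 1.

We assume that, for some $a\in(0,1/2]$:

- **(A1)** $\alpha_n,\delta_n\ge0$, $\mu_n\ge a$, and $\alpha_n+\delta_n+\mu_n=1$;
- **(A2)** $\sum_{j\ge0}\gamma_{n,j}=1$, $\gamma_{n,0}\ge\kappa+a$, and $\inf_n\gamma_{n,j}>0$ for each $j$;
- **(A3)** $\beta_{i,n}\ge a$, $\sum_i\beta_{i,n}=1$, and $a\le\theta_{i,n}\le2-a$;
- **(A4)** $a\le\varepsilon_{i,n}\le1/a$.

In [1] it is also required that $\alpha_n\to0$ and $\sum\alpha_n=\infty$, whereas we allow $\alpha_n\equiv0$. The lower bound in (A4) is not imposed in [1], but it holds in all the experiments there.

### 3.2 The example

**The moving part.** Divide the positive integers into consecutive blocks $J_3,J_4,\dots$ with $|J_k|=k^2$. Thus $k-2\le j\le k^3$ for $j\in J_k$. Let $\{e_k\}\cup\{f_j\}$ be an orthonormal family in an auxiliary Hilbert space. If $j$ is the $l$th element of $J_k$, put

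$$w_j=\cos\frac{\pi l}{2k^2}\,e_k+\sin\frac{\pi l}{2k^2}\,e_{k+1}+k^{-2}f_j.\tag{5}$$

Let $Z_k$ be the closed span of the $w_j$ from the blocks $J_k,J_{k+1},\dots$, and let $X=Z_3$. Vectors from blocks whose indices differ by at least two are orthogonal, and $\bigcap_kZ_k=\{0\}$.

We order these vectors in two ways. For $i\in\{0,1\}$ and $j\in J_k$, put

$$q_i(j)=\begin{cases}k^{30}+j^2,&k\equiv i\pmod2,\\(k-1)^{30}-j^2,&\text{otherwise}.\end{cases}\tag{6}$$

Each $q_i$ is injective, and $q_i(l)<q_i(j)$ implies $q_i(l)\le q_i(j)-j$. Let $U_{i,j}$ be the closed span of $\{w_l:q_i(l)\ge q_i(j)\}$, and let $P_{i,j}$ be the projection of $X$ onto it. For $j\in J_k$ and $i\equiv k\pmod 2$,

$$\begin{aligned}U_{i,j}&=\mathrm{span}\{w_l:l\in J_k,\ l\ge j\}\oplus Z_{k+2},\\U_{1-i,j}&=\overline{\mathrm{span}}\,\{w_l:l\in J_{k-1}\cup J_k\cup\cdots,\ \text{except } l\in J_k\text{ with }l>j\}.\end{aligned}\tag{7}$$

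For fixed $i$, these spaces form a decreasing chain from $X$ to $\{0\}$. Its steps have codimension one, because $f_j\perp w_l$ for $l\neq j$. Hence $X$ has an orthonormal basis $\{\xi_{i,j}\}_j$ with $U_{i,j}=\overline{\mathrm{span}}\{\xi_{i,l}:q_i(l)\ge q_i(j)\}$. Define

$$D_i\xi_{i,j}=b_{i,j}\xi_{i,j},\qquad b_{i,j}=e^{-(9+i)q_i(j)}.$$

If $k\equiv i\pmod 2$, then $Z_k$ belongs to the $i$th chain and is invariant under $D_i$. It follows that, for all $k$,

$$\|D_i|_{Z_k}\|\le\exp\big(-(9+i)k^{30}+O(k^{29})\big).\tag{8}$$

**The schedule.** For $j=1,2,\dots$ in turn, with $j\in J_k$, write down the two entries $(0,j),(1,j)$ a total of $k^7$ times. Call the $m$th entry $(i(m),j(m))$ of this list the $m$th *pulse*. In formulas concerning $m$, the letter $k=k(m)$ denotes the block of $j(m)$. Thus $m\le2k^{10}$. Put

$$P_m=P_{i(m),j(m)},\qquad\Delta_m=e^{-j(m)}/b_{i(m),j(m)},\qquad s_m=\Delta_m+\Delta_{m-2}+\cdots.$$

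If $\bar k\in\{k-1,k\}$ has the parity of $i(m)$, then (6) gives

$$\log\Delta_m=(9+i(m))\bar k^{30}+O(k^6),\qquad\log s_m=(9+i(m))\bar k^{30}+O(k^6).\tag{9}$$

**The clocks.** Let $\nu_0=3/4$ and $\nu_1=5/8$, so that $(9+i)(1+2\nu_i)=45/2$ for both values of $i$. Define

$$\ell_m=\exp\big(\tfrac{45}2k^{30}+k^{29.8}+mk^{17}\big),\qquad\omega_m^3=s_m^{1+2\nu_{i(m)}}/\ell_m,\qquad\eta_m=e^{-k^{29.5}},\tag{10}$$

and $s_m^\pm=(1\pm\eta_m)s_m$. By (9), $\log\omega_m=-\frac13k^{29.8}+O(k^{29})$. Set

$$\psi_m(t)=(2^{1-t/s_m}-1)^2+\omega_m^2,\qquad G_i(t)=c_*\sum_{r\ge2}2^{-\nu_ir}e^{-2^{-r}t}\prod_{\substack{i(m)=i\\k(m)^{20}\le r}}\psi_m(t)>0.\tag{11}$$

The $r$th product has at most $2\sqrt r$ factors. When the $r$th term is expanded into exponentials $e^{-\lambda t}$, the exponents $\lambda$ lie in $[2^{-r},1/2]$. The absolute values of the coefficients add up to at most $c_*2^{-\nu_ir}C^{\sqrt r}$. Since $\nu_i>1/2$, we can fix $c_*>0$ so that

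$$G_i(t)=\sum_lc_{i,l}e^{-\lambda_{i,l}t},\qquad\sum_l|c_{i,l}|\lambda_{i,l}^{-1/2}\le\tfrac14,$$

with all $c_{i,l}\neq0$. On $\ell^2$, put $\Lambda_i=\mathrm{diag}(\lambda_{i,l})$, and define

$$d^i_l=\mathrm{sgn}(c_{i,l})|c_{i,l}|^{1/2}\lambda_{i,l}^{1/4},\qquad\bar y^i_l=|c_{i,l}|^{1/2}\lambda_{i,l}^{-1/4}.$$

Then

$$\langle d^i,e^{-t\Lambda_i}\bar y^i\rangle=G_i(t),\qquad\|\bar y^i\|=\|\Lambda_i^{-1/2}d^i\|\le\tfrac12,\qquad\lambda_{i,l}\bar y^i_l\le|d^i_l|.\tag{12}$$

**The problem.** Let $H=X\oplus\ell^2\oplus\ell^2\oplus\mathbb R$, with elements $x=(u,y^0,y^1,z)$. Let $H_1=H\oplus\mathbb R$ and $A_1x=(x,0)$. In suitable orthonormal bases, $A_1$ is the right shift on $\ell^2$. Define

$$\begin{aligned}R_0x&=\big(D_0u,\ \Lambda_0y^0+zd^0,\ 0,\ \langle d^0,y^0\rangle+z/2\big),\\R_1(x,z')&=\big(D_1u,\ 0,\ \Lambda_1y^1+z'd^1,\ z/2,\ \langle d^1,y^1\rangle+z'/2\big).\end{aligned}\tag{13}$$

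These operators are self-adjoint. By (12), they are nonnegative and $\|R_i\|\le\frac12+\|d^i\|<1$. They therefore come from two quadratic problems.

Write $B_i=A_i^*R_iA_i$. Then $B_0=R_0$ and $B_1x=(D_1u,0,\Lambda_1y^1,z/2)$, so $\ker B_0\cap\ker B_1=\{0\}$. Taking $S_j=I$ and $\kappa=0$, we obtain $\Gamma=\{0\}$.

**Remark 3.2.** If $D_0$ and $D_1$ act alternately for the times $\Delta_m$, then $u$ follows the vectors $w_j$ and loses little norm. The components $y^i$ enforce this schedule. They make the $i$th residual close to $G_i(t)$, where $t$ is the sum of the steps that the $i$th problem has received. The function $G_i$ nearly vanishes at each $s_m$ with $i(m)=i$, so the problem stalls there. Each stall is much longer than the preceding one, which forces the two problems to take turns.

## 4 Convergence analysis

We begin with the basic inequality for Algorithm 3.1, a small refinement of an estimate in [1].

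**Lemma 4.1.** *Assume (A1)–(A4) and let $p\in\Gamma$. Put*

$$E_{i,n}=\langle R_iA_ix_n,A_ix_n-A_ip\rangle,\qquad\mathcal D_n=\sum_i\tau_{i,n}E_{i,n}+\sum_{j\ge1}\gamma_{n,j}\|v_n-z_n^j\|^2.$$

*Then $\|y_n-p\|\le\|v_n-p\|\le\|x_n-p\|$. If $\alpha_n\equiv0$, then*

$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-a^3\mathcal D_n,\qquad\tau_{i,n}\asymp\|R_iA_ix_n\|^2,\tag{14}$$

*and $\{x_n\}$ converges weakly to a point of $\Gamma$.*

**Proof.** By (2) and (3), $\tau_{i,n}\|A_i^*R_iA_ix_n\|^2\le\theta_{i,n}E_{i,n}$. Expanding the squares and using convexity, we get

$$\|v_n-p\|^2\le\|x_n-p\|^2-a^2\sum_i\tau_{i,n}E_{i,n}.$$

Also, $\|v_n-y_n\|^2\le(1-\gamma_{n,0})\sum_{j\ge1}\gamma_{n,j}\|v_n-z_n^j\|^2$. Hence (4) gives

$$\|y_n-p\|^2\le\|v_n-p\|^2-a\sum_{j\ge1}\gamma_{n,j}\|v_n-z_n^j\|^2.$$

If $\alpha_n\equiv0$, the inequality in (14) follows by convexity. Then $\{x_n\}$ is bounded, and (A4) gives the estimate of $\tau_{i,n}$.

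Since $\mathcal D_n\to0$, we have $R_iA_ix_n\to0$, $x_n-v_n\to0$, and $v_n-z_n^j\to0$. By demiclosedness, all weak cluster points lie in $\Gamma$. Fejér monotonicity now gives weak convergence [19, Theorem 5.5]. □

### 4.1 Failure of strong convergence

**Lemma 4.2.** *The operators $D_i$ have the following properties.*

(i) *If $h_n\in[0,1]$ are finitely many numbers whose sum lies in $[\Delta_m/2,2\Delta_m]$, then*
$$\Big\|\prod_n(I-h_nD_{i(m)})-P_m\Big\|\le2e^{-j(m)}.$$

(ii) *If $j_0$ is large and $m_0$ is the last pulse with $j(m_0)=j_0$, then $\|P_m\cdots P_{m_0+1}w_{j_0}\|\ge\frac12\|w_{j_0}\|$ for all $m>m_0$.*

(iii) *If $\|u\|\le1$ and $b_{1,j}|\langle u,\xi_{1,j}\rangle|\le\vartheta$ for all $j$, then $\|D_0u\|+\|D_1u\|\le C\vartheta^{8/9}$.*

**Proof.** (i) Write $i=i(m)$ and $j=j(m)$. The eigenvalues of $\Delta_mD_i$ are at most $e^{-j}$ on $U_{i,j}$ and at least $e^{8j}$ on its orthogonal complement. The claim follows.

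(ii) Let $j\in J_k$, $i\equiv k\pmod 2$, and $V_j=\mathbb Rw_j\oplus Z_{k+2}$. By (7), $V_j\subset U_{0,j}\cap U_{1,j}$. Moreover, each $u\in U_{i,j}$ is an element of $V_j$ plus a sum $\sum_{l\in J_k,\,l>j}c_lw_l$. For these $l$ we have $f_l\perp U_{1-i,j}$ and $\langle u,f_l\rangle=k^{-2}c_l$. Hence

$$\mathrm{dist}(u,V_j)\le2k\Big(\sum c_l^2\Big)^{1/2}\le2k^3\,\mathrm{dist}(u,U_{1-i,j}).$$

Pythagoras' theorem gives $\|P_{1-i,j}P_{i,j}-P_{V_j}\|^2\le1-1/(4k^6)$, and the adjoint has the same norm. Therefore

$$\|(P_{1,j}P_{0,j})^{k^7}-P_{V_j}\|\le e^{-k/8}.$$

These errors are summable over $j$.

Since $w_{j-1}\perp Z_{k+2}$, the vector $P_{V_j}w_{j-1}$ is the projection of $w_{j-1}$ onto $\mathbb Rw_j$. By (5), the angle between $w_{j-1}$ and $w_j$ is $O(k^{-2})$. The squares of these angles are summable over $j$, so the product of their cosines over $j>j_0$ tends to $1$ as $j_0\to\infty$. This proves (ii) when $m$ is the last pulse belonging to some $j$. The general case follows because the norms are nonincreasing in $m$.

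(iii) We have $|\langle u,\xi_{1,j}\rangle|\le\min\{1,\vartheta/b_{1,j}\}\le(\vartheta/b_{1,j})^{8/9}$. For $j\in J_k$ with $k\ge4$, the vector $\xi_{1,j}$ lies in $Z_{k-1}$. By (8),

$$\big(\|D_0\xi_{1,j}\|+\|D_1\xi_{1,j}\|\big)b_{1,j}^{-8/9}\le\exp\big(-\tfrac19k^{30}+O(k^{29})\big),$$

which is summable over $j$. □

**Lemma 4.3.** *Put $L_i(t)=\int_0^tG_i(s)^{-2}\,ds$.*

(i) *As $t\to\infty$, we have $G_i(t)=t^{-\nu_i+o(1)}$ and $L_i(t)=t^{1+2\nu_i+o(1)}$. Moreover, $G_i(t+h)/G_i(t)\to1$ uniformly for $h\in[0,1]$.*

(ii) *As $m\to\infty$, we have $L_{i(m)}(s_m^-)/L_{i(m-1)}(s_{m-1}^+)\to0$.*

**Proof.** Fix $i$, let $m$ and $l$ range over the pulses of this type, and put $\Psi=\prod_l\psi_l$. For $x\ge0$, the number $(2^{1-x}-1)^2$ lies between $1-3x$ and $1$, and is comparable to $\min\{1,|x-1|\}^2$. Also, $\sum\omega_l^2<\infty$. Hence all subproducts of $\Psi$ are uniformly bounded, and the following holds.

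$(*)$ A subproduct lies in $[1/2,2]$ at $t$ if all its indices $l$ are sufficiently large and satisfy $t/s_l\le e^{-k(l)}$.

The intervals $I_m=[s_m-\Delta_m/2,\ s_m+\Delta_{m+2}/2]$ cover a half-line. For large $m$, (9) shows that $I_m\supset[s_m^-,s_m^+]$.

Let $t\in I_m$, with $k=k(m)$ large. By (9), the factors with $k(l)\ge k+4$ are covered by $(*)$. There are $O(k^{10})$ other factors. For each of them with $l\ne m$,

$$|t/s_l-1|\ge\tfrac12\min\{\Delta_l/s_l,\Delta_m/s_m\}\ge e^{-Ck^6}.$$

Thus

$$\Psi(t)=\psi_m(t)\,e^{O(k^{16})}\qquad(t\in I_m).\tag{15}$$

On $I_m$ we have $\log t\asymp k^{30}$ and $|\log\psi_m|=O(k^{29.8})$. Hence $\Psi(t)=t^{o(1)}$.

Now consider (11) for large $t$. The terms with $4^r<t$ add up to $O(e^{-\sqrt t})$. If $4^r\ge t$, the factors missing from the $r$th product satisfy $t/s_l\le4^{k(l)^{20}}/s_l\le e^{-k(l)}$. By $(*)$, that product is comparable to $\Psi(t)$. Since $\sum_{4^r\ge t}2^{-\nu_ir}e^{-2^{-r}t}\asymp t^{-\nu_i}$, we obtain

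$$G_i(t)\asymp t^{-\nu_i}\Psi(t).$$

Also, $|G_i'(t)|\le t^{-1}\sum_l|c_{i,l}|\le t^{-1}$, and $\nu_i<1$. This proves (i).

For large $m$ we have $\omega_m\le\eta_m$. By (10) and (15),

$$\int_{s_m^-}^{s_m^+}G_i^{-2}=e^{O(k^{16})}s_m^{1+2\nu_i}\int_{-\eta_m}^{\eta_m}\frac{dx}{(x^2+\omega_m^2)^2}=\ell_m\,e^{O(k^{16})}.$$

The integral of $G_i^{-2}$ over the rest of $I_m$ is at most

$$s_{m+2}^{1+2\nu_i}\eta_m^{-4}e^{O(k^{16})}=\exp\big(\tfrac{45}2k^{30}+O(k^{29.5})\big),$$

which is less than $\ell_{m-2}$ for large $m$. Summing over the $O(k^{10})$ intervals up to $I_m$ gives $L_{i(m)}(s_m^-)\le\ell_{m-2}e^{Ck^{16}}$.

The same computation for the other type gives $L_{i(m-1)}(s_{m-1}^+)\ge\ell_{m-1}e^{-Ck^{16}}$. Since $\ell_{m-1}/\ell_{m-2}\ge e^{(k-1)^{17}}$, (ii) follows. □

We now choose the starting point. Fix $K\ge1$, take $j_0$ large, and let $m_0$ be as in Lemma 4.2(ii). Define $t_{0,0}$ and $t_{1,0}$ by

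$$L_0(t_{0,0})=L_1(t_{1,0})=L_{i(m_0)}(s_{m_0}^-),$$

and put

$$x_0=\Big(\frac{w_{j_0}}{t_{1,0}\|w_{j_0}\|},\ e^{-t_{0,0}\Lambda_0}\bar y^0,\ e^{-t_{1,0}\Lambda_1}\bar y^1,\ 0\Big).\tag{16}$$

Consider any sequence $x_n=(u_n,y_n^0,y_n^1,z_n)$ that starts at this point and satisfies

$$x_{n+1}=x_n-h_{0,n}B_0x_n-h_{1,n}B_1x_n,\qquad h_{i,n}=\sigma_n\chi_{i,n}\|R_iA_ix_n\|^2,\tag{17}$$

where $0<\sigma_n\le1$ and $1/K\le\chi_{i,n}\le K$. Set $t_{i,n+1}=t_{i,n}+h_{i,n}$.

As $j_0\to\infty$, we have $t_{i,0}\to\infty$ and $x_0\to0$. We may therefore assume that $\|x_0\|^2\le1/(2K)$. By induction, $h_{0,n}+h_{1,n}\le1$, and each step in (17) applies a linear operator of norm at most one.

**Lemma 4.4.** *If $j_0$ is sufficiently large in terms of $K$, then every sequence (17) satisfies*

$$\frac{\sigma_n}{8K}\le L_i(t_{i,n+1})-L_i(t_{i,n})\le8K\sigma_n\qquad(i=0,1,\ n\ge0).\tag{18}$$

**Proof.** We prove by induction on $n$ that

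$$\tfrac12G_i(t_{i,n})\le\|R_iA_ix_n\|\le2G_i(t_{i,n})\qquad(i=0,1).\tag{19}$$

By Lemma 4.3(i), (19) implies (18) for the same $n$.

Let $n\ge0$ and suppose that (19) holds for all smaller indices. By (18), the ratio $L_0(t_{0,l})/L_1(t_{1,l})$ lies in $[(8K)^{-2},(8K)^2]$ for $l\le n$. Writing $t=t_{1,l}$, we obtain from Lemma 4.3(i) that

$$t_{0,l}=t^{0.9+o(1)},\qquad G_0(t_{0,l})=t^{-0.675+o(1)},\qquad G_1(t_{1,l})=t^{-0.625+o(1)}.\tag{20}$$

The terms $o(1)$ are uniformly small when $j_0$ is large in terms of $K$. For $l<n$, it follows that

$$h_{0,l}\|B_0x_l\|\le32K^2\frac{G_0(t_{0,l})^3}{G_1(t_{1,l})^2}\,h_{1,l}\le h_{1,l}\,t_{1,l}^{-0.77}.$$

*The components $u$ and $z$.* If $\xi$ is a unit eigenvector of $B_1$ with eigenvalue $b>0$, then for $l<n$,

$$|\langle x_{l+1},\xi\rangle|\le(1-bh_{1,l})|\langle x_l,\xi\rangle|+h_{1,l}t_{1,l}^{-0.77}.$$

Apply Lemma 2.3 to the vectors $\xi_{1,j}$ and to the last coordinate, which has eigenvalue $1/2$. The initial condition in that lemma holds by (16). For $l\le n$ we get

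$$b_{1,j}|\langle u_l,\xi_{1,j}\rangle|\le Ct_{1,l}^{-0.77},\qquad|z_l|\le Ct_{1,l}^{-0.77}\le t_{0,l}^{-0.8}.$$

Since $0.77\cdot\frac89>0.68$, Lemma 4.2(iii) gives $\|D_0u_n\|+\|D_1u_n\|\le Ct_{1,n}^{-0.68}$.

*The components $y^i$.* Fix a coordinate, and let $\lambda$, $d$, and $\bar y$ be the corresponding entries of $\Lambda_i$, $d^i$, and $\bar y^i$. Let $\epsilon_l$ be the absolute value of that coordinate of $y_l^i-e^{-t_{i,l}\Lambda_i}\bar y^i$. Then $\epsilon_0=0$.

Use (12), (13), and the inequalities $|e^{-\lambda h}-1+\lambda h|\le\lambda^2h$ and $\lambda e^{-\lambda t}\le1/t$, valid for $0\le h\le1$. The term involving $z_l$ occurs only for $i=0$. In both cases we obtain

$$\epsilon_{l+1}\le(1-\lambda h_{i,l})\epsilon_l+2|d|\,h_{i,l}\,t_{i,l}^{-0.8}.$$

Lemma 2.3 gives $\epsilon_n\le C|d|\lambda^{-1}t_{i,n}^{-0.8}$. Summing over the coordinates and using (12) and (20), we find

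$$|\langle d^i,y_n^i\rangle-G_i(t_{i,n})|+\|\Lambda_iy_n^i\|\le Ct_{i,n}^{-0.8}\le Ct_{1,n}^{-0.68}.$$

Inserting these estimates into (13) yields

$$\big|\,\|R_iA_ix_n\|-G_i(t_{i,n})\big|\le Ct_{1,n}^{-0.68},$$

with $C$ independent of $n$ and $j_0$. By (20), the right-hand side is at most $G_i(t_{i,n})/2$ when $j_0$ is large. This proves (19). □

We can now prove the main theorem.

**Theorem 4.5.** *Let $N=1$, $H=H_1=\ell^2$, $S_j=I$, and $r_0,r_1>0$, and let $A_1$ be the right shift. There are two quadratic problems with $\Gamma=\{0\}$ that have the following property.*

*For every $a\in(0,1/2]$ there exist $x_0\in H$ and $c>0$ such that, for $g=\rho I$ with any $\rho\in[0,1)$ and for all parameter sequences satisfying (A1)–(A4), Algorithm 3.1 gives*

$$c\,\pi_n\le\|x_n\|\le\|x_0\|\,\pi_n,\qquad\pi_n=\prod_{l<n}\big(1-(1-\rho)\alpha_l\big).\tag{21}$$

*In particular, $x_n\to0$ if and only if $\sum\alpha_n=\infty$. If $\alpha_n\equiv0$, then $x_n\rightharpoonup0$ and $\inf_n\|x_n\|>0$.*

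**Proof.** Take the problem (13), $K=2/a^3$, and the point (16) with $j_0$ large. We first show that every sequence (17) satisfies

$$\|u_n\|\ge\tfrac14\|u_0\|\qquad(n\ge0).\tag{22}$$

Any finite initial segment can be continued with $\sigma_n=\chi_{i,n}=1$, so we may assume that $\sum\sigma_n=\infty$. By (18), both $t_{0,n}$ and $t_{1,n}$ increase strictly to infinity. Also, $L_0(t_{0,n})$ and $L_1(t_{1,n})$ differ by a factor of at most $64K^2$. Lemma 4.3(ii) therefore gives, for $m\ge m_0$,

$$t_{i(m),n}\le s_m^-\quad\Longrightarrow\quad t_{i(m-1),n}\le s_{m-1}^+.\tag{23}$$

Let $n_m$ be the last $n$ with $t_{i(m),n}\le s_m^-$. Then $n_{m_0}=0$. Since $s_{m-1}^+\le s_{m+1}^-$, (23) shows inductively that all the $n_m$ exist and that $n_m\le n_{m+1}$. They tend to infinity.

We also have $t_{i(m_0-1),0}\ge s_{m_0-1}^-$. Indeed, Lemma 4.3(ii) gives

$$L_{i(m_0-1)}(s_{m_0-1}^-)\le L_{i(m_0)}(s_{m_0-2}^+)\le L_{i(m_0)}(s_{m_0}^-).$$

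Fix $m>m_0$ and let $n$ run from $n_{m-1}$ to $n_m$. By (23), $t_{i(m-1),n}$ stays in $[s_{m-1}^--1,s_{m-1}^+]$. Meanwhile, $t_{i(m),n}$ moves from $[s_{m-2}^--1,s_{m-2}^+]$ to $[s_m^--1,s_m^-]$. By (9) and (10), the sums over $n_{m-1}\le n<n_m$ satisfy

$$\sum h_{i(m),n}\in[\Delta_m/2,2\Delta_m],\qquad\sum h_{i(m-1),n}\le3\eta_{m-1}s_{m-1}.\tag{24}$$

Let $\Phi_m$ be the ordered product of the operators $I-h_{0,n}D_0-h_{1,n}D_1$ over these $n$. Let $\Phi_m'$ be the product of the operators $I-h_{i(m),n}D_{i(m)}$. Define $u^*_{m_0}=u_0$ and $u_m^*=P_mu_{m-1}^*$.

With $k=k(m)$, (7) gives $u_{m-1}^*\in Z_{k-2}$. One of $Z_{k-2}$ and $Z_{k-3}$ is invariant under $D_{i(m)}$. Hence all partial products of $\Phi_m'$ map $u_{m-1}^*$ into $Z_{k-3}$. All the factors have norm at most one, so telescoping and (8), (9), and (24) give

$$\|(\Phi_m-\Phi_m')u_{m-1}^*\|\le3\eta_{m-1}s_{m-1}\|D_{i(m-1)}|_{Z_{k-3}}\|\,\|u_0\|\le e^{-k^{29.5}+O(k^{29})}\|u_0\|\le e^{-k}\|u_0\|.$$

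Combining this with Lemma 4.2(i), we obtain, for large $j_0$,

$$\|u_{n_m}-u_m^*\|\le\|u_0\|\sum_{l>m_0}\big(2e^{-j(l)}+e^{-k(l)}\big)\le\tfrac14\|u_0\|.$$

Lemma 4.2(ii) gives $\|u_m^*\|\ge\frac12\|u_0\|$. Since $\|u_n\|$ is nonincreasing, (22) follows.

Now let $\{x_n\}$ be generated by Algorithm 3.1. Here $y_n=v_n$, so Lemma 4.1 gives $\|x_{n+1}\|\le(1-(1-\rho)\alpha_n)\|x_n\|$. This proves the upper bound in (21), and shows that $\|x_n\|\le1$. The rescaled sequence $x_n/\pi_n$ satisfies (17) with

$$\sigma_n=\frac{\mu_n\pi_n^2}{1-(1-\rho)\alpha_n}\in(0,1],\qquad\chi_{i,n}=\frac{\beta_{i,n}\theta_{i,n}}{\|B_ix_n\|^2+\varepsilon_{i,n}}\in\Big[\frac{a^3}2,\frac2a\Big].$$

Hence (22) gives the lower bound, with $c=\|u_0\|/4$. The remaining assertions follow from (21) and Lemma 4.1. □

**Remark 4.6.**

- The theorem extends to every $N\ge1$ by adding problems with $R_i=0$.
- The parameters may depend on the iterates in any way, provided that they obey (A1)–(A4).
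- For the choices $g(x)=x/3$ and $\alpha_n=1/(140n+1)$, $n\ge1$, used in the experiments of [1], the error in (21) has the exact order $n^{-1/210}$.

### 4.2 Strong convergence without viscosity

In this subsection, $\alpha_n\equiv0$ and (A1)–(A4) hold.

**Theorem 4.7.** *Suppose that:*

(i) *for some $p\in\Gamma$, each $Q_i$ is symmetric about $A_ip$ and each $\mathrm{Fix}(S_j)$ is symmetric about $p$;*

(ii) *on bounded sets, $\mathrm{dist}(w,Q_i)\le C\|R_iw\|$ and $\mathrm{dist}(x,\mathrm{Fix}(S_j))\le C\,\mathrm{dist}(x,S_jx)$, with $C$ independent of $j$;*

(iii) *$\gamma_{n,j}\le C\gamma_{m,j}$ for all $n,m$ and all $j\ge1$.*

*Then $\{x_n\}$ converges strongly to a point of $\Gamma$. Condition (iii) is not needed if all $S_j=I$.*

**Proof.** Translate so that $p=0$. If some $\mathcal D_m=0$, then $x_m\in\Gamma$ and the sequence is constant from that index on. Otherwise, since $\mathcal D_n\to0$, there are infinitely many $m$ with $\mathcal D_m\le\mathcal D_l$ for all $l\le m$. Fix such an $m$, and let $l<m$.

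For $q\in Q_i$, inequality (3) applied to $-q$ gives $\langle R_iA_ix_l,q\rangle\ge-E_{i,l}$. Hence, by (ii),

$$\langle R_iA_ix_l,A_ix_m\rangle\ge-E_{i,l}-C\|R_iA_ix_l\|\,\|R_iA_ix_m\|.$$

By (3) and (14), $\|R_iA_ix_n\|\le C\mathcal D_n^{1/4}$ and $\tau_{i,n}\le C\mathcal D_n^{1/2}$. Therefore

$$\langle x_l-v_l,x_m\rangle\ge-C\mathcal D_l,\qquad\|x_m-v_m\|\le C\mathcal D_m^{1/2}.$$

In the same way, (4) and (ii) give

$$\langle v_l-z_l^j,x_m\rangle\ge-\langle v_l-z_l^j,v_l\rangle-\|v_l-z_l^j\|\big(\|x_m-v_m\|+C\|v_m-z_m^j\|\big).$$

Multiply by $\gamma_{l,j}$ and sum over $j$. The Cauchy–Schwarz inequality and (iii) yield

$$\langle v_l-y_l,x_m\rangle\ge-\langle v_l-y_l,v_l\rangle-C\mathcal D_l.$$

If all $S_j=I$, this is trivial because $y_l=v_l$. By Lemma 4.1 and convexity,

$$2\langle v_l-y_l,v_l\rangle=\|v_l\|^2-\|y_l\|^2+\|v_l-y_l\|^2\le C(\|x_l\|^2-\|x_{l+1}\|^2).$$

Since $x_l-x_{l+1}=\mu_l(x_l-y_l)$, we conclude that $\langle x_l-x_{l+1},x_m\rangle\ge-C(\|x_l\|^2-\|x_{l+1}\|^2)$. Summing over $n\le l<m$ gives

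$$\|x_n-x_m\|^2=\|x_n\|^2-\|x_m\|^2-2\langle x_n-x_m,x_m\rangle\le C(\|x_n\|^2-\|x_m\|^2).$$

As $m$ can be arbitrarily large and $\|x_n\|$ converges, $\{x_n\}$ is a Cauchy sequence. Its limit lies in $\Gamma$ by Lemma 4.1. □

**Theorem 4.8.** *Let $N=1$ and $S_j=I$, let both problems be quadratic, and let $A_1$ be unitary. Suppose that $\beta_{0,n}=\beta_{1,n}$, $\theta_{0,n}=\theta_{1,n}$, and $\varepsilon_{0,n}=\varepsilon_{1,n}$. Then $\{x_n\}$ converges strongly to a point of $\Gamma$.*

**Proof.** Put $B_i=A_i^*R_iA_i$, $B=B_0+B_1$, and $\mathcal E_n=\langle Bx_n,x_n\rangle$. We may assume that $\mathcal E_n>0$ for all $n$, since otherwise the sequence is eventually constant.

Because $A_1$ is unitary, $\|R_iA_ix\|=\|B_ix\|$. Thus

$$x_n-x_{n+1}=\sum_ih_{i,n}B_ix_n,\qquad h_{i,n}=\varphi_n(\|B_ix_n\|),$$

where $\varphi_n(s)$ increases with $s$ and $\varphi_n(s)/s^2$ decreases.

Denote the two vectors $B_ix_n$ by $u$ and $w$, with $\|u\|\ge\|w\|$, and their coefficients by $h_n\ge h_n'$. Then

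$$\langle x_n-x_{n+1},Bx_n\rangle=\tfrac{h_n+h_n'}2\|u+w\|^2+\tfrac{h_n-h_n'}2\big(\|u\|^2-\|w\|^2\big)\ge\tfrac{h_n}2\|Bx_n\|^2.$$

Since $h_n'\ge h_n\|w\|^2/\|u\|^2$, we have $(h_n-h_n')\|w\|\le2h_n(\|u\|-\|w\|)$. Hence $\|x_n-x_{n+1}\|\le3h_n\|Bx_n\|$.

By Lemma 4.1, $h_n\to0$. As $\|B\|\le2$, for all $n$ beyond some $n_0$ we get

$$\mathcal E_{n+1}\le\mathcal E_n-(h_n-18h_n^2)\|Bx_n\|^2\le\mathcal E_n-\frac{h_n\mathcal E_n^2}{2\|x_0\|^2}.$$

Taking reciprocals and summing gives $\mathcal E_m\sum_{n_0\le l<m}h_l\le C$. For $m>n\ge n_0$, the Cauchy–Schwarz inequality now yields

$$|\langle x_n-x_m,x_m\rangle|\le\Big(\sum_{l\ge n}\sum_ih_{i,l}\langle B_ix_l,x_l\rangle\Big)^{1/2}\Big(\mathcal E_m\sum_{l=n}^{m-1}h_l\Big)^{1/2}.$$

By (14), this tends to zero as $n\to\infty$, uniformly in $m$. Since $\|x_n\|$ converges, $\{x_n\}$ is a Cauchy sequence. Its limit lies in $\Gamma$ by Lemma 4.1. □

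The last result shows that it is the *separation* of the step sizes that causes the failure in Theorem 4.5. Its proof is the usual mean ergodic argument.

**Theorem 4.9.** *Let all the problems be linear, let $S_j=I$ and $\beta_{i,n}=\beta_i$, and put $B=\sum_i\beta_iA_i^*R_iA_i$. Replace every $\tau_{i,n}$ by*

$$\tau_n=\theta_{0,n}\frac{\sum_i\beta_i\|R_iA_ix_n\|^2}{\|Bx_n\|^2+\varepsilon_{0,n}}.$$

*Then $\{x_n\}$ converges strongly to a point of $\Gamma$. In particular, the unmodified algorithm does so when $N=0$.*

**Proof.** By (3), $\langle Bx,x\rangle\ge\sum_i\beta_i\|R_iA_ix\|^2\ge c\|Bx\|^2$. Hence $\Gamma=\ker B$ and $H=\ker B\oplus\overline{\mathrm{ran}\,B}$. As in Lemma 4.1, the sequence is bounded, $R_iA_ix_n\to0$, and $h_n=\mu_n\tau_n\to0$.

If $\sum h_n<\infty$, then $\{x_n\}$ is a Cauchy sequence, and its limit lies in $\Gamma$.

Suppose that $\sum h_n=\infty$. Choose $n_0$ with $h_n\le c$ for $n\ge n_0$. For these $n$,

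$$\|(I-h_nB)w\|^2\le\|w\|^2-ch_n\|Bw\|^2\qquad(w\in H).$$

The operators $\Phi_n=\prod_{n_0\le l<n}(I-h_lB)$ have norm at most one and commute with $B$. For each $w$, the sequence $\|B\Phi_nw\|$ is nonincreasing and $\sum h_n\|B\Phi_nw\|^2<\infty$. Thus $\Phi_nBw\to0$. It follows that $x_n=\Phi_nx_{n_0}\to P_\Gamma x_{n_0}$. □

## 5 Application

### 5.1 Split variational inequality and feasibility problems with multiple output sets

Take $\phi_i=0$ and $F_i(x,y)=\langle M_ix,y-x\rangle$, where $M_i$ is a bounded monotone linear operator on $H_i$. The SGEPMOS then becomes the split variational inequality problem with multiple output sets considered in [1]. For $M_i=0$, it is the split feasibility problem with multiple output sets.

**Corollary 5.1.** *Let $S_j=I$, $\alpha_n\equiv0$, and $p\in\Gamma$, and assume (A1)–(A4). Suppose that, for each $i$, one of the following holds:*

(a) *$M_i=0$ and $C_i$ is symmetric about $A_ip$;*

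(b) *$C_i=H_i$ and $M_i$ has closed range.*

*Then Algorithm 3.1 converges strongly to a solution. The closed range hypothesis in (b) cannot be omitted, even for $N=1$ and self-adjoint $M_0,M_1$.*

**Proof.** In case (a), $T_i$ is the projection onto $C_i$, so the error bound holds with constant one. In case (b), $R_i=r_iM_i(I+r_iM_i)^{-1}$ has closed range and kernel $Q_i$, so the error bound follows from the open mapping theorem. Theorem 4.7 applies in both cases.

For self-adjoint $M_i$ and $C_i=H_i$, the resolvents are those of the corresponding quadratic problems. The last assertion therefore follows from Theorem 4.5. □

No assumption is made on the ranges of the $A_i$ or on the relative position of the sets $A_i^{-1}(Q_i)$. In particular, the corollary covers every consistent system of linear equations $A_ix=b_i$.

## 6 Conclusion

Separate self-adaptive step sizes can destroy the strong convergence that fixed step sizes guarantee for linear problems. Two convex quadratic forms and the right shift suffice, and from the constructed starting point no tuning within the given bounds repairs the failure. On this problem, the rate of convergence with a contraction $\rho I$ is set entirely by the viscosity term. Strong convergence without that term is restored by separate error bounds for symmetric problems, by a unitary link with equal parameters for two quadratic problems, or by a common step size with fixed weights for linear problems.

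The example is asymptotic and uses very large time scales, so it does not predict the behavior of short computations. We make no claim about step sizes with $\inf\varepsilon_{i,n}=0$, or about a unitary link with unequal parameters.
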